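\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\sc\Large Random Forests Do Not Adapt\\[2mm] Uniformly to Sparsity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Biau proved that a simplified random forest estimates Lipschitz functions of a few variables at a polynomial rate whose exponent ignores the noise variables. We show that this fails for forests with CART cuts, even with a single strong variable. In high dimension, a forest that tries a third of the variables at each node learns nothing about a periodic signal with polylogarithmically many periods, even from noiseless labels, and its worst-case rate is at best logarithmic. In fixed dimension, any feature subsampling rules out every polynomial worst-case rate, and one noise variable is enough. Without feature subsampling, two strong variables already force an exponent $\mathcal O(1/d)$. The results hold for uniform inputs, for every pruning rule, subsample size and number of trees.
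\end{abstract}

\section{Introduction}
\subsection{Random forests and sparsity}

A random forest (Breiman \cite{Bre01}) averages trees whose cuts optimize the CART criterion \cite{CART} over a random list of $M$ of the $d$ variables. The method is often used when most variables are irrelevant. The usual justification goes back to Breiman \cite{Bre04} and Biau \cite{Biau}: the trees find the $S$ strong variables, so the rate of convergence should depend on $S$ and not on $d$.

Biau proved this, uniformly over Lipschitz regression functions, for a model in which cells are halved and each strong variable is assumed to be chosen with probability close to $1/S$. His rate $n^{-0.75/(S\log 2+0.75)}$ was sharpened by Klusowski \cite{K21}. In \cite[Section 3]{Biau} he argued informally that CART cuts computed on a second sample would behave in the same way, and he left open the case of a single sample.

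For CART cuts, Scornet et al.~\cite{SBV} obtained consistency in additive models, and Klusowski and Tian \cite{KT} obtained a rate of order $1/\log n$ that persists in high dimension. Polynomial rates are known under a sufficient impurity decrease condition \cite{Chi,MW,XCT}, and Mei et al.~\cite{Mei} study how feature subsampling allocates the cuts. On the negative side, Tan et al.~\cite{TAY} give polynomial lower bounds for single trees in terms of $S$. Pure interactions are a known obstacle \cite{Ferreira}. The closest result to ours is that of Tan et al.~\cite{TKB}, who prove that greedy forests need exponentially many observations in $d$ to learn such interactions of binary variables. None of these lower bounds excludes a polynomial rate for functions of one variable.

Our main message is that there is no such rate. Feature subsampling, the ingredient that separates random forests from bagging, lets the noise variables use up the sample before the strong variable has been resolved.

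\subsection{The model}

We observe $n$ independent copies of $(\bX,Y)$, where $\bX$ is uniform on $[0,1]^d$, and we estimate $r(\bx)=\E[Y|\bX=\bx]$. As in \cite{Biau}, $\mathcal F_S$ is the class of distributions for which $r$ is an $L$-Lipschitz function of at most $S$ coordinates and $\mathbb V[Y|\bX]\le\sigma^2$. The constants $L,\sigma>0$ are fixed. Throughout,
$$\ell=\log(nd).$$

Each tree uses $s\le n$ observations drawn without replacement, and $s=n$ is allowed. Consider a cell with $N\ge2$ of them and mean response $\bar Y$. Sort these observations along a coordinate and set, for $1\le k<N$,
\begin{equation}\label{score}
D_k=\sum_{i\le k}(Y_{(i)}-\bar Y),\qquad v_k=\frac{k(N-k)}N,\qquad Z_k=\frac{|D_k|}{\sqrt{v_k}}.
\end{equation}
Cutting after the $k$-th observation lowers the sum of squares by $Z_k^2$. We call $Z_k$ the \emph{score} of the cut. The tree is built as follows.
\begin{enumerate}
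\item At each node, draw a uniform ordered list of $M$ distinct coordinates.
\item Make the cut with the largest score among these coordinates, halfway between the two neighboring observations. Ties go to the earliest coordinate of the list, then to the smallest $k$.
\item Continue until each cell holds one observation. Then prune the tree by an arbitrary rule, which may use all the data.
\end{enumerate}
Step 3 covers any rule that stops at a given depth, node size or impurity decrease. The tree $r_n(\bx,\Theta)$ returns the mean response in the leaf of $\bx$. This mean is computed either on the observations that built the tree or on an independent second sample of size at most $n$, with the value $0$ on empty leaves. An \emph{$M$-forest} $\bar r_n$ is an average of finitely or infinitely many such trees, and its risk is
$$\mathcal R(\bar r_n)=\E\left[\bar r_n(\bX)-r(\bX)\right]^2.$$

Section 2 states the lower bounds. Section 3 discusses their cause, a remedy and their limits. Proofs are in Section 4.

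\section{Asymptotic analysis}

We begin with a simple bound that holds for every $M$. Its proof carries the coupling idea of \cite{TKB} over to continuous variables.

\begin{theo}\label{two}
There is $c>0$, depending only on $L$ and $\sigma$, such that for all $n,d\ge2$ and $1\le M\le d$, every $M$-forest satisfies
$$\sup_{\mathcal F_2}\mathcal R(\bar r_n)\ge c\,n^{-512/d}.$$
\end{theo}

Thus no tuning gives an exponent that depends on $S$ alone. The example is a small pure interaction, which no single cut can detect. One might hope that adaptation returns when there is nothing to interact with, that is, when $S=1$. Our main theorem shows that it does not.

Call \emph{pattern} a measurable $1$-periodic function $\phi:\mathbb R\to[-1,1]$ with $\int_0^1\phi=0$ and $\int_0^1\phi^2>0$.

\begin{theo}\label{main}
There is an absolute constant $\kappa$ with the following property. Fix a pattern $\phi$ and $\gamma<1$. Let the integers $d$, $M$ and $\omega$ depend on $n$, with
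$$\ell^{\kappa}\le M\le\gamma d\qquad\mbox{and}\qquad\omega\ge\ell^{24}.$$
Assume that $Y\in\{-1,1\}$ and $r(\bx)=\phi(\omega x^{(1)})$. Then $\E[\bar r_n(\bX)r(\bX)]\to0$ uniformly over $M$-forests. Consequently,
$$\liminf_{n\to\infty}\mathcal R(\bar r_n)\ge\int_0^1\phi^2 .$$
\end{theo}

The right-hand side is the risk of the estimate $0$. Both customary choices, $M\approx d/3$ and $M\approx\sqrt d$, are covered once $d$ exceeds a fixed power of $\log n$. The pattern may be a sinusoid, as in the first simulation model of \cite{Biau}. It may also be a square wave, in which case the labels are noiseless and describe a union of $\omega$ intervals on one axis.

Multiplying $Y$ by a constant does not change the cuts. Taking $\phi(x)=\sin(2\pi x)$ and $\omega=\lceil\ell^{24}\rceil$, and multiplying $Y$ by $\min(L,\sigma)/(2\pi\omega)$, we obtain the following.

\begin{cor}\label{coro}
Assume that $\ell^\kappa\le M\le\gamma d$. Then, for $n$ large, every $M$-forest satisfies
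$$\sup_{\mathcal F_1}\mathcal R(\bar r_n)\ge\frac{c}{\log^{48}(nd)},$$
where $c>0$ depends only on $L$ and $\sigma$. The supremum may be restricted to responses bounded by $1$.
\end{cor}

When $d$ is a power of $n$ and $M\approx d/3$, the upper bound of \cite{KT} is therefore of the right kind: the worst-case risk lies between two powers of $1/\log n$, even for one variable and independent inputs.

In \cite{Biau} the dimension is fixed. The next result shows that polynomial rates are lost in this setting too.

\begin{theo}\label{fixed}
Fix $d\ge2$ and $1\le M<d$. Then, for $n$ large, every $M$-forest satisfies
$$\sup_{\mathcal F_1}\mathcal R(\bar r_n)\ge\exp\left(-250\sqrt{\log n\,\log\log n}\right).$$
The supremum may be restricted to models $Y=r(\bX)+\varepsilon$ with $\varepsilon$ symmetric and independent of $\bX$.
\end{theo}

This bound eventually exceeds $n^{-a}$ for every $a>0$. In the worst case, the forest is thus much slower than a regular histogram on $[0,1]^d$, which ignores sparsity altogether.
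\medskip

\noindent{\bf Remark 1}\quad Smoothness does not help. The functions behind Corollary \ref{coro} and Theorem \ref{fixed} are sums of at most two sinusoids. After a further rescaling, they have any prescribed number of bounded derivatives, and only the constants $c$, $48$ and $250$ change.\fin

\noindent{\bf Remark 2}\quad In \cite[Section 3]{Biau}, $M_n$ candidates are drawn with replacement, subject to $(1-S/d)^{M_n}\log n\to0$. The proof of Theorem \ref{two} uses only the symmetry of the lists, so it covers this scheme. The proof of Theorem \ref{fixed} needs only that a list omit the strong variable with probability at least $\exp(-\frac12\sqrt{\ell\log\ell})$. It therefore covers $M_n=\lfloor\sqrt{\log n}\rfloor$, which meets the requirement above.\fin

\section{Discussion}

Theorems \ref{main} and \ref{fixed} describe a race. On a periodic signal, the best cut lies within a few periods of an end of the cell. This was observed for sinusoids by Klusowski \cite{K19}. A tree thus needs about $\omega$ cuts along the strong variable to reach a typical point. By itself, this only makes the tree deep. But each time the list omits the strong variable, a noise variable is cut and part of the sample is lost.

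The difficulty is to prove that this loss is fast. On noise, CART favors cuts that remove very few observations \cite{CART,Ish,CKT}, and successive cuts reuse the same data. For Theorem \ref{main}, we delete one noise variable and put it back. This shows that its chance of making a balanced cut is comparable, up to logarithms, to its chance of making any cut. A path has only $\mathcal O(\log n)$ balanced cuts, so it must be short. For Theorem \ref{fixed}, we use a noise with rare values of many sizes, which prevents long runs of small cuts.

The failure disappears if the tree may refuse a poor list. Let $\zeta=C_0n^{1/3}\ell^{2/3}$, with $C_0$ a large absolute constant, and take $s=n$. At each node, redraw the list until it offers a cut with $Z_k^2\ge\zeta$, and declare a leaf if no coordinate offers one. Call the result a \emph{patient forest}. For $M=d$ this is the usual stopping rule by impurity decrease, for which sharper rates are proved in \cite{XCT} under further assumptions.

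\begin{pro}\label{patient}
Assume that $r$ is an $L$-Lipschitz function of one coordinate, and that either
\begin{enumerate}
\item[$(i)$] $|Y|\le1$, with $d$ and $M$ arbitrary and a single sample; or
\item[$(ii)$] $d=1$, $|r|\le1$, $\mathbb V[Y|\bX]\le1$, and leaf means are computed on a second sample of size $n$.
\end{enumerate}
Then a patient forest has risk at most $C(1+L)(\ell/n)^{1/3}$, with $C$ absolute.
\end{pro}

Part $(i)$ applies to the distribution in Corollary \ref{coro}. Part $(ii)$ applies to the distribution in Theorem \ref{fixed} once its noise variables are deleted. In both cases, the forced cuts on noise variables are what destroys the rate. The theorems of \cite{Biau} on midpoint cuts are not contradicted, but the position of the cuts turns out to matter as much as the choice of the variables.

Our results have three limits. First, like Corollary 2.1 of \cite{Biau}, they concern the worst case over a class, and the hard distributions depend on $n$. Second, resampling is without replacement, as in \cite{SBV}, and we do not treat the bootstrap. Third, the noise in Theorem \ref{fixed} has bounded variance but heavy tails. We do not know whether that theorem holds with Gaussian or bounded noise. The numerical exponents have not been optimized.

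\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. Sums over observations refer to the subsample of one tree. For a box $B$, we write $N(B)$ for its number of observations, $\bar Y_B$ for their mean response, $r_B$ for the average of $r$ on $B$, and $\nu_B=s\lambda(B)$, where $\lambda$ is Lebesgue measure.

The \emph{path} is the sequence $A_0\supset A_1\supset\cdots$ of cells of the unpruned tree that contain $\bX$, and $I_t$ is the set of observations in $A_t$. The lists $\mathcal M_0,\mathcal M_1,\ldots$ met along the path may be taken i.i.d.\ and independent of the data and of $\bX$. A cell is \emph{wide} if its first side has length at least $1/2$. We rely on four facts.

\begin{fact}\label{blind}
Let $\psi:[0,1]\to[-1,1]$ have integral zero on each interval $[(i-1)/m,i/m]$, $1\le i\le m$. Suppose that, with probability at least $1-\beta$, the path meets a wide cell with at most $N_0$ observations. Then
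$$\E^2\big[r_n(\bX,\Theta)\psi(X^{(1)})\big]\le\Big(\beta+\frac{2(N_0+1)}m\Big)\,\E\, r_n^2(\bX,\Theta).$$
\end{fact}
{\bf Proof}\quad The maximal cells with at most $N_0$ observations partition the cube. Each has two faces along the first coordinate and fewer than $N_0$ further cuts. In a wide one, the intervals that contain such a face or cut account for a fraction at most $2(N_0+1)/m$ of the volume. The rest is a union of segments $[(i-1)/m,i/m]\times\{\bx'\}$ on which the tree is constant, so it contributes $0$. Apply the Cauchy-Schwarz inequality to the remaining set.\fin

\begin{fact}\label{conc}
Let $|g|\le1$ and $q\ge1$. With probability at least $1-e^{-2\ell}$, every box $B$ defined by at most $q$ inequalities satisfies
$$\Big|\sum_{\bX_i\in B}g(\bX_i,Y_i)-s\E[g\mathbf 1_B]\Big|\le C\Big(\sqrt{q\ell\, s\E[|g|\mathbf 1_B]}+q\ell\Big).$$
\end{fact}
{\bf Proof}\quad We may assume $g\ge0$. Rounding the endpoints to multiples of $1/n$ places $B$ between two boxes whose volumes differ by at most $q/n$. There are at most $e^{Cq\ell}$ rounded boxes. Apply Bernstein's inequality to each.\fin

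Let $A$ be a wide cell with first side $[a,b]$, and put $\nu=\nu_A$. For a cut at $x^{(1)}=u$, let $D(u)$ and $v(u)$ be the quantities in (\ref{score}), and let $w=\min(u-a,b-u)$. Set
$$D^\circ(u)=\frac{\nu}{b-a}\int_a^u\big(\phi(\omega x)-\bar\phi\big)\,dx,$$
where $\bar\phi$ is the average of $\phi(\omega\,\cdot)$ on $[a,b]$.

\begin{fact}\label{peel}
There are $\eta,C>0$, depending only on the pattern, such that the following holds for $\omega$ large. Suppose that
$$\nu w/4\le v(u)\le4\nu w\quad\mbox{and}\quad|D(u)-D^\circ(u)|\le\eta\nu\sqrt{w/\omega}$$
whenever $w\ge1/\omega$. Then the best cut along the first coordinate has $w\le C/\omega$.
\end{fact}
{\bf Proof}\quad A primitive of $\phi$ is periodic and not constant, and $|\bar\phi|\le2/\omega$. Hence $|D^\circ|\le C\nu/\omega$ everywhere, and $|D^\circ(u)|\ge c\nu/\omega$ for some $u\in[a+1/\omega,a+2/\omega]$. For $\eta$ small, this $u$ has score at least $c\sqrt{\nu/\omega}$. Any cut with $w\ge1/\omega$ has score at most $(C/\sqrt{\omega w}+2\eta)\sqrt{\nu/\omega}$, which is smaller when $\omega w$ is large.\fin

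To \emph{round} coordinate $j$ on an interval $J$ is to replace by the center of $J$ every value of this coordinate that lies in $J$, in the sample and in $\bX$. The rounded path uses the same lists, never separates equal values, and stops if no cut is available.

\begin{fact}\label{round}
Suppose $X^{(j)}\in J$. As long as the true path has no cut along $j$ located in $J$, the rounded path has the same sets $I_t$ and the same cuts along the other coordinates.
\end{fact}
{\bf Proof}\quad Rounding only removes the cuts that separate two points of $J$, so the winning partition is unchanged. A cut along $j$ moves only if one of its two neighbors lies in $J$. In that case, $\bX$ is on the side of this neighbor both before and after rounding.\fin

\subsection{Proof of Theorem \ref{two}}

Let $m=\lceil2^{14}n^{128/d}\rceil$, and divide $[0,1]^2$ into $m^2$ equal squares $Q=J_1\times J_2$. We also write $Q$ for the event $(X^{(1)},X^{(2)})\in Q$. Take $Y\in\{-1,1\}$. Under $\P_0$ let $r=0$, and under $\P_Q$ let
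$$r(\bx)=\sin(2\pi mx^{(1)})\sin(2\pi mx^{(2)})\,\mathbf 1_Q .$$
Let $\mathcal B$ be the event that the path has a cut along coordinate $1$ or $2$ through the square of $\bX$.

Let $\lambda_j$ be the side lengths of the unpruned leaf of $\bX$. The quantity $\sum_j\E\log(1/\lambda_j)$ is the mean entropy of a partition with at most $n$ cells. Under $\P_0$ the coordinates are exchangeable, so $\E_0\log(1/\lambda_j)\le(\log n)/d$. Given the tree and the leaf, $\bX$ is uniform in the leaf. Distinguishing whether $\lambda_j\le m^{-1/2}$, we get
$$\P_0(\mathcal B)\le\sum_{j=1}^2\E_0\min\Big(1,\frac2{m\lambda_j}\Big)\le\frac4{\sqrt m}+\frac{4\log n}{d\log m}\le\frac1{16}.$$
Fix $Q$ with $\P_0(\mathcal B|Q)\le1/16$.

Let $F_1$ be the event that the path with coordinate $2$ rounded on $J_2$ has a cut along coordinate $1$ in $J_1$. Define $F_2$ symmetrically. By Fact \ref{round}, $\mathcal B=F_1\cup F_2$ on $Q$. Since $r$ integrates to zero along each side of $Q$, either rounded sample has the same law under $\P_Q$ as under $\P_0$. Therefore
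$$\P_Q(\mathcal B|Q)\le\P_0(F_1|Q)+\P_0(F_2|Q)\le1/8 .$$
Outside $\mathcal B$, the tree is constant on the whole square through $\bX$. As $|r_n|\le1$, it follows that $|\E_Q[\bar r_nr|Q]|\le1/8$, whereas $\E_Q[r^2|Q]=1/4$. By the Cauchy-Schwarz inequality, $\mathcal R(\bar r_n)\ge1/(16m^2)$. Multiplying $Y$ by $c/m$ puts the distribution in $\mathcal F_2$ and leaves a risk of at least $cm^{-4}$.

\subsection{Proof of Theorem \ref{main}}

Set
$$T=\lceil\ell^6\rceil,\qquad N_0=\lceil\ell^{23}\rceil,\qquad\theta=10^{-4},\qquad e^{-z_0^2/2}=\ell^9/M .$$
For $\kappa\ge18$, we have $\log M\le z_0^2\le2\log M$. A set $I$ of observations is \emph{regular} if $|I|>N_0$ and its mean label lies in $[-1/\ell,1/\ell]$. A cut is \emph{balanced} if $\min(k,N-k)>\theta N$. Given an order on $I$, we write $Z(I)=\max_kZ_k$, and $Z^{\rm mid}(I)$ for the score at $k=\lfloor|I|/2\rfloor$. Let $\tau$ be the first $t$ at which $I_t$ is not regular, or $T$ if that is smaller.

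Steps 1 to 4 show that $\tau<T$ with high probability, and Step 5 shows that $A_\tau$ is wide. We use repeatedly that a noise coordinate induces a uniform random order on any set defined without it. The estimates we need for such orders are in Lemma \ref{words}. For $j\ge2$, the \emph{$j$-muted path} is obtained by deleting $j$ from all lists. It does not depend on coordinate $j$, and it agrees with the true path until $j$ is first cut.

\paragraph{Step 1: winning scores are large.}
Let $\mathcal E$ be the following event: for every $t<T$ and every regular set $I$ obtainable from the subsample by at most $T$ successive cuts, at least two noise coordinates of $\mathcal M_t$ give $Z^{\rm mid}(I)>z_0$.

Such a set is specified by a sequence of coordinates, ranks and sides, in at most $(2nd+1)^T\le e^{C\ell^7}$ ways. Given the sequence, at least $M-T-1\ge M/2$ noise coordinates of $\mathcal M_t$ are independent of $I$. By Lemma \ref{words}$(i)$, each succeeds with probability at least $c\ell^{8.5}/M$. Thus
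$$\P(\mathcal E^c)\le T\exp(C\ell^7-c\ell^{8.5})\le e^{-2\ell}.$$
On $\mathcal E$, the winning score is at least $z_0$ at every regular set met before time $T$ by the true path or by a muted path.

\paragraph{Step 2: no noise coordinate is cut twice.}
Condition on the lists. Fix $t<t'<T$ and a noise coordinate $j\in\mathcal M_t$. Consider the path that ignores $j$ except at step $t$, where it makes the best cut along $j$. Suppose that $\mathcal E$ holds and that the first two cuts along $j$ of the true path occur at $t$ and $t'<\tau$. Then the sets $I_t$, $I_{t+1}$ and $I_{t'}$ of this auxiliary path are regular, and $Z(I_t)$ and $Z(I_{t'})$ are at least $z_0$ in the order given by $j$.

Condition on everything but coordinate $j$. This fixes $I_t$, and $\P(Z(I_t)\ge z_0)\le C\ell^{11}/M$ by Lemma \ref{words}$(i)$. Condition further on $X^{(j)}$, on the sorted values of coordinate $j$ in $I_t$, on the best rank $k$, and on the ordered list of observations in the discarded child. This fixes $Z(I_t)$, $I_{t+1}$ and $I_{t'}$. The order on $I_{t+1}$ is uniform among those for which $k$ is the best rank.

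Say that $I_{t+1}$ is the right child, the other case being symmetric. Let $N=|I_t|$, and let $D'_i$ be the centered sums of $I_{t+1}$. Since $D_{k+i}=D_i'+(1-\frac i{N-k})D_k$, the constraint reads
$$\Big|D'_i+\Big(1-\frac i{N-k}\Big)D_k\Big|\le|D_k|\sqrt{v_{k+i}/v_k},\qquad 0<i<N-k .$$
For a left child the inequalities are strict. As $x\mapsto\sqrt{x(N-x)}$ is strictly concave, the value $D_i'=0$ satisfies the strict inequality. The constraint is therefore a corridor in the sense of Lemma \ref{words}$(iv)$, and $Z(I_{t'})\ge z_0$ has conditional probability at most $C\ell M^{-c_0}$.

Sum over $t$, $t'$ and $j$. The probability that $\mathcal E$ holds and some noise coordinate is cut twice before $\tau$ is at most $C\ell^{24}M^{-c_0}$. This tends to $0$ for $\kappa$ large.

\paragraph{Step 3: few noise coordinates are cut.}
For $j\ge2$, let $W_j$ be the event that $j$ is cut before $\tau$, and $B_j$ the event that it receives a balanced cut before $\tau$. A balanced cut multiplies $|I_t|$ by at most $1-\theta$, so
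\begin{equation}\label{bal}
\sum_j\mathbf 1_{B_j}\le C\ell .
\end{equation}

Write $\P_j$ for probability given everything but coordinate $j$. Let $I_t'$ and $g_t$ be the sets and winning scores of the $j$-muted path. Let $\mathcal T_j$ be the set of steps, before the analogue of $\tau$ for this path, at which $j\in\mathcal M_t$. If $\mathcal T_j$ is empty, $W_j$ cannot occur. Otherwise let $g=\min_{t\in\mathcal T_j}g_t$, attained at $t^\star$. The event $W_j$ implies $\max_{t\in\mathcal T_j}Z(I_t')\ge g$ in the order given by $j$.

If $g>4\sqrt{\log M}$, Lemma \ref{words}$(ii)$ gives $\P_j(W_j)\le C\ell^4M^{-8}$. If $z_0\le g\le4\sqrt{\log M}$, parts $(ii)$ and $(i)$ give
$$\P_j(W_j)\le C\ell^4e^{-g^2/2}\le C\ell^{4.5}\,\P_j\big(Z^{\rm mid}(I'_{t^\star})>g\big).$$
On the last event, $j$ is first cut at some step $t\le t^\star$ of $\mathcal T_j$, with score at least $z_0$. Either this cut is balanced, or the event of Lemma \ref{words}$(iii)$ occurs for the pair $I'_{t^\star}\subset I'_t$. Hence, whenever $g\ge z_0$,
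$$\P_j(W_j)\le C\ell^{4.5}\,\P_j(B_j)+C\ell^{22}M^{-1-c_0}.$$
The case $g<z_0$ lies in $\mathcal E^c$, and at most $TM$ coordinates have $\mathcal T_j\ne\emptyset$. With (\ref{bal}), we obtain for $\kappa$ large
$$\sum_j\P(W_j)\le C\ell^{5.5}+C\ell^{28}M^{-c_0}+de^{-2\ell}\le C\ell^{5.5}.$$

\paragraph{Step 4: the path is short.}
With probability tending to $1$, at least $(1-\gamma)T/2$ of the first $T$ lists omit coordinate $1$. If $\tau=T$, each of them produces a noise cut, and by Step 2 we may assume that these cuts use distinct coordinates. Step 3 and Markov's inequality yield
$$\P(\tau=T)\le\frac{C\ell^{5.5}}{(1-\gamma)T}+o(1)\to0 .$$

\paragraph{Step 5: the cell stays wide.}
Put $U=\ell^8$, $\rho=\ell^{-7}$ and $\delta=\lceil\omega\ell^{-15}\rceil/\omega$. By Fact \ref{conc}, with probability tending to $1$, all boxes defined by at most $T+2$ inequalities satisfy
\begin{equation}\label{unif}
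|N(B)-\nu_B|+\Big|\sum_{\bX_i\in B}Y_i-\nu_Br_B\Big|\le\sqrt{U\nu_B}+U .
\end{equation}

Call \emph{grid interval} a subinterval of $[0,1]$ whose endpoints are multiples of $\delta$. It consists of whole periods. Round coordinate $1$ on a grid interval $J$, and condition on the rounded data, on $\bX$ and on the lists. The observations of $J$ then fall independently in a grid interval $J'\subset J$, with probability $\pi=|J'|/|J|$ whatever their labels. There are at most $\ell^{67}$ triples $(t,J,J')$ with $t<T$. By Bernstein's inequality, with probability tending to $1$, the sets $I_t$ of all these rounded paths satisfy
\begin{equation}\label{fresh}
\Big|\sum_{i\in I_t:\,X_i^{(1)}\in J}(Y_i-\bar Y_{I_t})\big(\mathbf 1_{[X_i^{(1)}\in J']}-\pi\big)\Big|\le C\big(\sqrt{\pi|I_t|\log\ell}+\log\ell\big).
\end{equation}

Assume $\mathcal E$, (\ref{unif}), (\ref{fresh}) and $X^{(1)}\in[3/\ell,1-3/\ell]$. We show by induction that each cut along coordinate $1$ before $\tau$ has $w\le\rho$. Since $T\rho\le2/\ell$, the induction hypothesis implies that the first side of $A=A_t$ contains $[2/\ell,1-2/\ell]$. Put $\nu=\nu_A$. If $N(A)>N_0$, then $\nu\ge N_0/2$. Every slab $B$ of $A$ along coordinate $1$ has $|\nu_Br_B|\le2\nu/\omega$. By (\ref{unif}),
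\begin{equation}\label{mean}
|\bar Y_A-r_A|\le C\sqrt{U/\nu}\qquad\mbox{and}\qquad|\bar Y_A|\le\frac2\omega+C\sqrt{U/\nu}\le\frac1\ell .
\end{equation}

Suppose first that $\nu\ge\ell U\omega$. For $w\ge1/\omega$, (\ref{unif}) and (\ref{mean}) give $\nu w/4\le v(u)\le4\nu w$ and
$$|D(u)-D^\circ(u)|\le C\sqrt{U\nu w}\le C\ell^{-1/2}\nu\sqrt{w/\omega}.$$
By Fact \ref{peel}, the best cut along coordinate $1$ has $w\le C/\omega\le\rho$.

Suppose next that $\nu<\ell U\omega$. A \emph{thin} slab $B$, of width at most $\delta$, then satisfies
$$\Big|\sum_{\bX_i\in B}(Y_i-\bar Y_A)\Big|\le C\Big(\frac\nu\omega+\sqrt{U\nu\delta}+U\Big)\le C\sqrt{\nu\rho}.$$
Let $J$ be the largest grid interval in the first side of $A$. It contains $X^{(1)}$ and no earlier cut, so (\ref{fresh}) applies to the true set $I_t$ by Fact \ref{round}. The centered sum over $J$ is minus the sum over two thin slabs. For $w\ge\rho$, the slab between $u$ and the nearer face consists of a grid interval $J'\subset J$ and two thin slabs. Hence $|D(u)|\le C\sqrt{\nu w\log\ell}$, while $v(u)\ge\nu w/4$. The score is thus at most $C\sqrt{\log\ell}$, with $C$ absolute. Since $z_0^2\ge\kappa\log\ell$, this is below $z_0$ for $\kappa$ large, and on $\mathcal E$ such a cut cannot win. The induction is complete.

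\paragraph{Conclusion.}
With probability tending to $1$, we have $\tau<T$ and $A_\tau$ is wide. By (\ref{mean}), $I_\tau$ can then fail to be regular only because $|I_\tau|\le N_0$. Apply Fact \ref{blind} with $m=\omega$ and $\psi=\phi(\omega\,\cdot)$. Since $|r_n|\le1$ and $N_0/\omega\to0$, we get $\E[r_n(\bX,\Theta)r(\bX)]\to0$, uniformly in $s$ and in the pruning rule. Average over the trees, and use $\mathcal R(\bar r_n)\ge\E r^2-2\E[\bar r_nr]$.

\subsection{Proof of Theorem \ref{fixed}}

Here constants may depend on $d$, and $n$ is large. Set
$$H=e^{\sqrt{\ell\log\ell}},\quad p=\big\lceil\sqrt{\ell/\log\ell}\,\big\rceil,\quad K=e^{\ell/p},\quad R=\ell^5,\quad V=H^{14},\quad\omega=\lceil H^{30}\rceil .$$
Note that $K\le H$, that $K$ exceeds every power of $\ell$, and that $R^p\le\ell^5H^5$. For $1\le i\le p$, let $|\varepsilon|=(KR)^{i/2}$ with probability $K^{-i}$, in which case the observation has \emph{level} $i$. Otherwise let $\varepsilon=0$. The sign of $\varepsilon$ is uniform, and $\E\varepsilon^2\le2R^p$. Finally, let
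$$r(\bx)=\sin(2\pi\omega x^{(1)})+\sin(2\pi\omega^4x^{(1)}).$$
The first term will hold the cuts near the faces, and the forest will miss the second.

\paragraph{Step 1: a good event.}
Let $e_B$ be the mean of $\varepsilon_i^2$ in $B$, and $e^\star$ its maximum over nonempty boxes containing $\bX$. We bound $e^\star$ by a computation familiar from layered nearest neighbors \cite{LJ,BD}. If $B_i$ is the box spanned by $\bX$ and $\bX_i$, then $e^\star\le\sum_i\varepsilon_i^2/N(B_i)$. A binomial variable $\xi$ with parameters $s-1$ and $x$ satisfies $\E[1/(1+\xi)]\le1/(sx)$ \cite[Lemma 5.1]{Biau}. So
$$\E e^\star\le\E\varepsilon^2\;\E\min\Big(s,\frac1{\lambda(B_1)}\Big)\le2R^p(C\ell)^d\le H^6 .$$
The same bound holds for a second sample. Hence $\E r_n^2(\bX,\Theta)\le3H^6$.

Let $N_i(B)$ count the observations of level $i$ in $B$. With probability at least $1-2H^{-8}$, we have $e^\star\le V$ and, for all boxes and levels,
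\begin{gather}
|N(B)-\nu_B|\le C(\sqrt{\ell\nu_B}+\ell),\quad\frac{\nu_B}{2K^i}-C\ell\le N_i(B)\le\frac{2\nu_B}{K^i}+C\ell,\label{count}\\
N(B)(\bar Y_B-r_B)^2\le C\ell(1+e_B).\label{self}
\end{gather}
Indeed, Fact \ref{conc} gives (\ref{count}) and the contribution of $r$ to (\ref{self}). For the contribution of $\varepsilon$, apply Hoeffding's inequality to the signs, over the at most $(n+1)^{2d}$ subsets cut out by boxes. We work on this event, and consider only the steps at which $N(A_t)>\omega^3$.

\paragraph{Step 2: there are at most $H^{17}$ noise cuts.}
Start a new \emph{phase} whenever the volume of the cell falls below half of its value at the start of the current phase. There are at most $C\ell$ phases. Consider one, with first cell $A'$, and let $i$ be the largest integer with $\ell^2K^i\le\nu_{A'}$. Then $1\le i<p$, and $A'$ holds at most $C\ell^2K$ observations of level at least $i$.

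Let $A$ be a cell of this phase. By (\ref{self}), $|\bar Y_A|\le3$. By (\ref{count}), along any coordinate, one of the first $C\ell K^i$ observations of $A$ has level $i$. There $D_k$ jumps by at least $(KR)^{i/2}-5$. The winning score $Z$ therefore satisfies $Z^2\ge cR^i/\ell$.

Suppose that the winning cut is along a noise coordinate. Let $B$ be the child with fewer observations, and $k=N(B)$. Since $r_B=r_A$, (\ref{self}) gives
\begin{equation}\label{gain}
cR^i/\ell\le Z^2\le2k(\bar Y_B-\bar Y_A)^2\le C\ell(1+e_B)+C\ell Vk/N(A).
\end{equation}
Call the cut \emph{exceptional} if $\bX\in B$, if $k\ge N(A)/V$, or if $B$ holds an observation of level at least $i$. A cut of the first two kinds multiplies $N(A)$ by at most $1-1/V$, and any other exceptional cut discards such an observation. So the path has at most $V\ell+C\ell^3K$ exceptional cuts.

For any other noise cut, (\ref{gain}) gives $e_B\ge cR^i/\ell^2$. Define the level $h$ of the cut as the highest level present in $B$. Then $1\le h<i$ and $e_B\ge c\ell^3R^h$. On the other hand, by (\ref{count}),
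$$ke_B\le\sum_{g\le h}(KR)^gN_g(B)\le CR^hk+C\ell(KR)^h .$$
It follows that $k\le CK^h/\ell^2$, and so $\nu_B\le CK^h/\ell^2$.

Now fix a stretch of a phase with no exceptional cut, a noise coordinate, and one of its two faces. The cuts made at this face remove adjacent intervals. Take a run of consecutive ones, all of level at most $h$, and let $E$ be the slab of $A'$ over the union of their intervals. During the phase, cross-sections shrink by a factor of at most $2$. Hence a cut of level $g$ adds at most $CK^g/\ell^2$ to $\nu_E$. It also discards an observation of level $g$ lying in $E$. Thus
$$\nu_E\le\sum_{g\le h}\Big(\frac{2\nu_E}{K^g}+C\ell\Big)\frac{CK^g}{\ell^2}\le\frac{\nu_E}2+\frac{K^h}2 .$$
So $\nu_E\le K^h$, and by (\ref{count}) the run has at most $C\ell$ cuts of level $h$. These divide it into runs of lower level. By induction on $h$, its length is at most $(C\ell+1)^h\le H^2$. Altogether, the number of noise cuts is at most
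$$(V\ell+C\ell^3K+C\ell)(2dH^2+1)\le H^{17}.$$

\paragraph{Step 3: conclusion.}
Let $T=\lceil H^{18}\rceil$. Each list omits coordinate $1$ with probability at least $1/d\ge H^{-1/2}$. Except with probability $H^{-8}$, more than $H^{17}$ of the first $T$ lists do so. By Step 2, the path then reaches a cell with at most $\omega^3$ observations within $T$ steps.

Let $A$ be a wide cell met before that time, and $\nu=\nu_A$. Every box $B\subset A$ has $N(B)e_B\le N(A)V$. With $\phi(x)=\sin(2\pi x)$, (\ref{count}) and (\ref{self}) give
$$|D(u)-D^\circ(u)|\le C\sqrt{\ell V\nu}+C\nu/\omega^4=o(\nu/\omega),$$
and $\nu w/4\le v(u)\le4\nu w$ for $w\ge1/\omega$. By Fact \ref{peel}, cuts along coordinate $1$ lie within $C/\omega$ of a face. The cell therefore stays wide, unless $X^{(1)}$ is within $CT/\omega$ of $0$ or $1$.

Apply Fact \ref{blind} with $\beta=4H^{-8}$, $N_0=\omega^3$, $m=\omega^4$ and $\psi(x)=\sin(2\pi\omega^4x)$. We get $|\E[\bar r_n\psi]|\le C/H$, whereas $\E[r\psi]=\E\psi^2=1/2$. So $\mathcal R(\bar r_n)\ge1/4$. Multiplying $Y$ by $c\omega^{-4}$ puts the distribution in $\mathcal F_1$ and leaves a risk of at least $cH^{-240}$.

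\subsection{Proof of Proposition \ref{patient}}

By Jensen's inequality it suffices to treat one tree, and we may assume $\ell\le n$. In case $(i)$, Fact \ref{conc} shows that, except with probability $2e^{-2\ell}$, all nonempty boxes defined by at most three inequalities satisfy
$$(\bar Y_B-r_B)^2\le C\ell/\max(N(B),\nu_B).$$
In a cell that restricts only the strong coordinate, a noise cut then has $Z_k^2\le C\ell<\zeta$. So only the strong coordinate is ever cut. The squared scores of all cuts add up to at most $\sum_iY_i^2\le n$, so there are at most $1+n/\zeta$ leaves. The estimation error $\sum_A\lambda(A)(\bar Y_A-r_A)^2$ is thus at most $C\ell(1/n+1/\zeta)$.

In a leaf with side $[a,b]$, put $F(u)=\int_a^u(r-r_A)$. The stopping rule gives $|D(u)|\le\sqrt{\zeta n}$, and Fact \ref{conc} gives $|D(u)-nF(u)|\le C\sqrt{\ell n}$. Integrating by parts,
$$\int_a^b(r-r_A)^2=-\int_a^bFr'\le CL(b-a)\sqrt{\zeta/n}.$$
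Summing over the leaves proves $(i)$.

In case $(ii)$, the expected number of leaves is at most $1+2n/\zeta$. Given the tree, each leaf adds at most $C/n$ to the expected estimation error, by the binomial bound used above. The bound on $|D(u)-nF(u)|$ acquires the extra term $2\max_B|\sum_{\bX_i\in B}(Y_i-r(\bX_i))|$, where $B$ runs over intervals. By Doob's inequality, its expectation is at most $C\sqrt n$. The rest is unchanged.

\subsection{Some technical results}

We keep the notation of Section 4.2. Sets and their labels are now fixed. The largest set is put in uniform random order, and its subsets inherit this order. The \emph{word} of a set is its sequence of labels. A \emph{corridor} for $I$ is a nonempty event $\{-a_k\le D_k\le b_k\mbox{ for all }k\}$ with $a_k,b_k\ge0$.

We use three classical tools. First, $D_k/(N-k)$ is a martingale \cite{Serfling}. Second, a convex function of a sum drawn without replacement has expectation at most that for the sum drawn with replacement \cite[Theorem 4]{Hoeffding}. The inequalities of Hoeffding and Bernstein therefore hold without replacement. By the martingale property, applied from both ends, they also hold for maxima of partial sums, up to constants. Third, increasing events are nonnegatively correlated under the uniform law on a finite distributive lattice (the FKG inequality \cite{FKG}).

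\begin{lem}\label{words}
There is an absolute constant $c_0>0$ such that the following holds for $n$ large, for regular sets, and for $0\le z\le4\sqrt\ell$.
\begin{enumerate}
\item[$(i)$] $\P(Z(I)\ge z)\le C\ell^2e^{-z^2/2}$ and $\P(Z^{\rm mid}(I)>z)\ge c\ell^{-1/2}e^{-z^2/2}$.
\item[$(ii)$] For any nested sequence of sets, $\P(\max_tZ(I_t)\ge z)\le C\ell^4e^{-z^2/2}$.
\item[$(iii)$] Let $I'\subset I$. The probability that an unbalanced cut of $I$ has score at least $z_0$ and that $Z^{\rm mid}(I')\ge z_0$ is at most $C\ell^{11}M^{-1-c_0}$.
\item[$(iv)$] Let $I'\subset I$, and let $\mathcal C$ be a corridor for $I$. Then $\P(Z(I')\ge z_0\,|\,\mathcal C)\le C\ell M^{-c_0}$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof of Lemma \ref{words}}\quad Let $N_\pm$ be the numbers of labels $\pm1$ in $I$, and let $p_\pm$ be the fractions of them that lie among the first $k$ letters. Then
\begin{equation}\label{prop}
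D_k=h\,(p_+-p_-),\qquad h=2N_+N_-/N .
\end{equation}
Primes denote the same quantities for a subset $I'$ and the prefix induced on it. Given the word of $I$, and the words of any supersets, the elements of $I'$ occupy independent uniform subsets of the plus and of the minus positions.
\medskip

$(i)$ By reversal, consider $k\le N/2$. Cover this range by $C\ell^2$ blocks $[m/(1+1/\ell),m]$ with $m\le N/2$. The $k$-th increment of $D_k/(N-k)$ has conditional range $2/(N-k)$, and
$$\sum_{k\le m}\frac1{(N-k)^2}\le\Big(1+\frac CN\Big)\frac m{N(N-m)}.$$
Within the block, $Z_k\ge z$ implies
$$\frac{D_k^2}{(N-k)^2}\ge\Big(1-\frac C\ell\Big)\frac{z^2m}{N(N-m)}.$$
By the maximal Azuma-Hoeffding inequality, the block has probability at most $2\exp(-(1-C/\ell)z^2/2)\le Ce^{-z^2/2}$.

For the lower bound, suppose that the first $\lfloor N/2\rfloor$ letters include $N_+/2+x$ plus signs. Then $Z^{\rm mid}=(4|x|+\mathcal O(1))/\sqrt N$. For $|x|\le N^{2/3}$, Stirling's formula shows that this has probability at least
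$$cN^{-1/2}\exp\Big(-\frac{8x^2}{N(1-\bar Y^2)}\Big).$$
At least $c\sqrt{N/\ell}$ values of $x$ give $z<Z^{\rm mid}\le z+\ell^{-1/2}$. Since $|\bar Y|\le1/\ell$, each has probability at least $cN^{-1/2}e^{-z^2/2}$.
\medskip

$(ii)$ We may assume $z\ge1$. Divide the sequence into at most $C\ell^2$ groups, in each of which the size stays above $1-1/\ell$ times its initial value. Let $I'$ be the last set of a group. Condition on the words up to the first set $I$ of the group with $Z(I)\ge z$, attained, say, at $k\le N/2$. Then $p'_\pm$ has mean $p_\pm$ and variance at most $Ck/(\ell N^2)$. Moreover, $h'\ge(1-C/\ell)h$, and deleting letters can only decrease $v_k$. By (\ref{prop}) and Chebyshev's inequality, $Z(I')\ge z-C/\sqrt\ell$ with conditional probability at least $1/2$. By $(i)$, the group contributes at most
$$2\,\P\big(Z(I')\ge z-C/\sqrt\ell\big)\le C\ell^2e^{-z^2/2}.$$

$(iii)$ By reversal, consider $k\le\theta N$. Reveal the order up to the first such $k$ with $Z_k\ge z_0$. By $(i)$, it exists with probability at most $C\ell^{11}/M$. Let $k'$ be the number of revealed elements of $I'$. By Hoeffding's inequality and $(i)$, outside an event of probability $e^{-cN'}+C\ell^2M^{-8}$, we have
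$$k'\le2\theta N'\qquad\mbox{and}\qquad|D'_{k'}|\le4\sqrt{2\theta N'\log M}.$$
Both conditions depend only on the revealed elements, and the others are in uniform order. The conditional mean of $D'_{\lfloor N'/2\rfloor}$ has modulus at most $|D'_{k'}|$. So $Z^{\rm mid}(I')\ge z_0$ requires a deviation of at least $\frac14\sqrt{N'\log M}$ from this mean. By Hoeffding's inequality, this has conditional probability at most $2M^{-1/16}$.
\medskip

$(iv)$ We first prove that
\begin{equation}\label{corr}
\P(Z(I)\ge z\,|\,\mathcal C)\le C\ell e^{-cz^2}.
\end{equation}
By reversing the word and changing signs, it suffices to treat the increasing event $F=\{D_k\ge z\sqrt{v_k}\mbox{ for some }k\le N/2\}$. The paths $(D_k)$ form a distributive lattice under the pointwise order. So does $\mathcal L=\{D_k\ge-a_k\mbox{ for all }k\}$, which contains the increasing event $\mathcal P=\{D_k\ge0\mbox{ for all }k\}$. The upper constraints of $\mathcal C$ form a decreasing event. Two applications of the FKG inequality in $\mathcal L$ give
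$$\P(F\,|\,\mathcal C)\le\P(F\,|\,\mathcal L)\le\P(F\,|\,\mathcal P).$$

We estimate the law given $\mathcal P$ by cyclic shifts, as in \cite{DM}. Every word has a shift in $\mathcal P$, so $\P(\mathcal P)\ge1/N$. Next, arrange at random $k$ steps with total $x\ge0$, of which $q$ equal $\alpha$ and the others equal $\alpha-2$, where $1/2\le\alpha\le3/2$. Then $q\ge k/4$. If all partial sums are nonnegative, adding a step $\alpha$ in front makes them all at least $\alpha$. At most $(x+\alpha)/\alpha$ of the $k+1$ shifts of an arrangement have the latter property, since the arcs between their starting points each sum to at least $\alpha$. The probability of staying nonnegative is therefore at most
$$\frac{x+\alpha}{\alpha(k+1)}\binom{k+1}{q+1}\Big/\binom kq\le\frac{C(x+1)}k .$$
Apply this to the first $k$ steps of the path, and to the last $N-k$ steps reversed and negated. We obtain
$$\P(D_k=x\,|\,\mathcal P)\le C\,\frac{(x+1)^2}{v_k}\,\P(D_k=x).$$
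By Hoeffding's inequality, $\E[\exp(D_m^2/(8m))\,|\,\mathcal P]\le C$ for $m\le N/2$.

Given the first $k$ letters, conditioning on $\mathcal P$ can only raise the chance that the next letter is a plus, again by the FKG inequality. So $D_k/(N-k)$ is a nonnegative submartingale given $\mathcal P$. By Doob's inequality, the conditional probability that $D_k\ge z\sqrt{v_k}$ for some $k\in[m/2,m]$ is at most $Ce^{-z^2/128}$. Summing over $C\ell$ such blocks proves (\ref{corr}).

Now condition on a word of $I$ with $Z(I)\le z$, where $z\ge1$. For a prefix of length $k$, put $\mu=kN'/N$. Apply the maximal Bernstein inequality on dyadic blocks of plus positions and of minus positions. Except with probability $C\ell e^{-z^2}$, all prefixes satisfy
$$N'_\pm\,|p'_\pm-p_\pm|\le C(z\sqrt\mu+z^2).$$
Since $|D_k|\le z\sqrt k$ and $h'/h\le CN'/N$, (\ref{prop}) gives $|D'_{k'}|\le C(z\sqrt\mu+z^2)$. The same display gives $\mu\le C(k'+z^2)$. Together with the trivial bound $|D'_{k'}|\le2k'$, this yields $|D'_{k'}|\le Cz\sqrt{k'}$. The same argument for suffixes yields $|D'_{k'}|\le Cz\sqrt{N'-k'}$. Hence $Z(I')\le C_1z$, with $C_1\ge1$ absolute. Take $z=z_0/(2C_1)$, use (\ref{corr}), and recall that $z_0^2\ge\log M$.\fin

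\end{document}
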